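# On Nearly Root-$n$ Error Estimates for the Optimal Pruning of a Fixed Classification Tree

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study error estimation for binary classification rules whose partition depends on the labels. The main example is a decision tree, fixed before the sample is seen, that is pruned by minimizing the number of training errors plus an additive penalty. We construct an estimate of its error probability from the $n$ training observations alone. For every distribution, and for trees of any size and depth, the estimate satisfies the exponential inequality that an independent test sample of size $n^{1-o(1)}$ would give. Its error is therefore at most $n^{-1/2+o(1)}$, and the exponent $1/2$ cannot be improved. The result extends to submodular penalties on a tree with $n^{o(1)}$ states per vertex. It does not extend to arbitrary pruning: we construct pruning rules of depth at most $\log_2 n$ for which every estimate has worst-case error at least $n^{-1/2+\beta}$, with a fixed $\beta>0$.

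## 1 Introduction

Let $(X,Y)$ be a random pair with values in $\mathcal R^d\times\{0,1\}$. A classification rule turns a sample

$$D_n=((X_1,Y_1),\ldots,(X_n,Y_n))$$

of independent copies of $(X,Y)$ into a function $g_n:\mathcal R^d\to\{0,1\}$. Its error probability

$$L_n=\mathbf P\{g_n(X)\ne Y\mid D_n\}$$

is unknown. The frequency of errors $L_n'$ on $n$ further observations would satisfy Hoeffding's inequality

$$\mathbf P\{|L_n'-L_n|>\epsilon\}\le 2e^{-2n\epsilon^2}.$$

We ask how much of this accuracy remains when all observations have been used for training.

The classical tools are the resubstitution estimate $\hat L_n$, which is the frequency of errors on $D_n$, and the deleted estimate $\bar L_n$, which tests each observation on the rule trained without it. For the majority vote in a fixed partition with $m$ rectangular cells, Pintér (2002) obtained the asymptotic normality of $\sqrt n(\hat L_n-L_n)$ and $\sqrt n(\bar L_n-L_n)$. Her assumptions include a density for $X$, the condition $m^2/n\to0$, and label probabilities bounded away from $1/2$ in every cell.

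Without assumptions the classical estimates lose this rate. With $m\le n$ equiprobable cells and fair coin labels, the bias of $\hat L_n$ has order $\sqrt{m/n}$. The worst-case mean squared error of $\bar L_n$ has order $n^{-1/2}$ (Sec. 24.5 in Devroye, Györfi and Lugosi (1996)). For $K$-fold cross-validation, Nachum, Urbanke and Weinberger (2025, 2026) proved a lower bound of order $\sqrt K/n$ on the mean squared error, already for a single cell. With $n$ cells its bias can have order $1/K$, so no choice of $K$ gives a distribution-free mean squared error of smaller order than $n^{-4/5}$.

In practice the partition is chosen with the help of the labels, for instance by the cost-complexity pruning of Breiman, Friedman, Olshen and Stone (1984). Deleting one observation can then remove a subtree with many leaves. The usual bounds on the resubstitution error grow with the number of leaves (see Nobel (2002)). The bounds of Kearns and Ron (1999) for the deleted estimate also depend on the complexity of the class, and the limit theorems of Bayle, Bayle, Janson and Mackey (2020) assume stability of the rule. We know of no earlier estimate for pruned trees with an unrestricted number of leaves whose distribution-free error is close to $n^{-1/2}$.

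In Section 2 we describe a family of penalized rules that contains the optimal pruning of any fixed tree with any additive penalty. In Section 3 we construct an estimate $\tilde L_n$ for these rules. For pruning it satisfies, for every distribution,

$$\mathbf P\{|\tilde L_n-L_n|>\epsilon\}\le 2\exp\left(-n\epsilon^2e^{-c\sqrt{\log n\log\log n}}\right),$$

where $c$ is an absolute constant. For trees of polynomial size, the rate $n^{-1/2+o(1)}$ persists when the cost-complexity parameter is selected from the same data by any method. We also show that some other pruning rules admit no estimate with this rate. Trees whose splits are grown from the same observations are not covered.

The estimate replaces single deletions by weighted sequences of deletions, built recursively on larger and larger parts of the tree. Several ingredients are known. Lemma 1 is an instance of the monotonicity theorem of Topkis (1978), and tree decompositions like that of Lemma 2 appear in Frederickson (1997). Counting pivotal observations along a monotone path is the idea behind the formula of Russo (1981). Extrapolation from perturbed data goes back to Cook and Stefanski (1994). Chen, Lei, Sudijono, Sun and Xie (2025) used a signed kernel to obtain almost unbiased estimates for thresholding rules in a Gaussian model. The lower bound iterates an oscillating perturbation of the kind used in deconvolution (Fan (1991)).

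Throughout, the constants in $O(\cdot)$ are absolute, and $\|\cdot\|_2$ denotes the $L_2$-norm of a random variable.

## 2 Penalized Partitioning Rules

Take a finite tree with vertex set $\mathcal V$ and a measurable partition $\{A_v,\ v\in\mathcal V\}$ of $\mathcal R^d$, in which empty cells are allowed. A configuration $s\in\{1,\ldots,q\}^{\mathcal V}$ assigns a state to each vertex. Given a nondecreasing map $\gamma:\{1,\ldots,q\}\to\{0,1\}$, it defines the classifier $g_s(x)=\gamma(s_v)$, $x\in A_v$. Consider the criterion

$$H(s)=\sum_{i}I_{\{g_s(X_i)\ne Y_i\}}+\sum_{v}a_v(s_v)+\sum_{uv}a_{uv}(s_u,s_v),\tag{1}$$

where the last sum runs over the edges. The penalties $a_v$, $a_{uv}$ are nonrandom and take values in $\mathcal R\cup\{+\infty\}$. We assume that $H$ is finite for some $s$, and that every edge penalty is submodular:

$$a_{uv}(z\wedge z')+a_{uv}(z\vee z')\le a_{uv}(z)+a_{uv}(z').\tag{2}$$

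Here $z,z'$ are pairs of states, and $\wedge,\vee$ are the coordinatewise minimum and maximum.

A function of one coordinate satisfies (2) with equality, so $H$ is submodular too. Hence the minimum of two minimizers is a minimizer, and $H$ has a least minimizer $\hat s$. We call $g_n=g_{\hat s}$ a *penalized partitioning rule with $q$ states*.

**Example 1 (optimal pruning).** Consider a rooted decision tree in which every inner vertex has at least two children. Among its labelled prunings, minimize the number of training errors plus $\sum\alpha_v$, where the sum is over the leaves of the pruned tree.

To put this in the form (1), give the terminal vertices their cells and the inner vertices empty cells. Let $q=3$. State 2 means that the vertex is split. States 1 and 3 mean that it lies at or below a leaf with label 0 and 1, respectively, so $\gamma(z)=I_{\{z=3\}}$. The possible pairs of states of a parent and a child are

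$$(1,1)\le(2,1)\le(2,2)\le(2,3)\le(3,3).$$

On the edge entering $v$, charge $\alpha_v$ for $(2,1)$ and $(2,3)$, zero for the other possible pairs, and $\infty$ for the rest. Since the possible pairs form a chain, (2) holds. Vertex penalties forbid state 2 at terminal vertices and charge the root when it is a leaf.

Adding a sufficiently small constant to every $\alpha_v$ gives the usual tie-breaking: the smallest optimal subtree, with label 0 in tied leaves. One constant works for all samples, because error counts are integers. Prescribed leaf labels, as in the reduced error pruning of Quinlan (1987), are obtained by forbidding the other label.

**Example 2 (unions of intervals).** Let the tree be a path whose cells form an arbitrarily fine grid on the line. Take $q=2$, $\gamma(z)=z-1$ and $a_{uv}=\alpha I_{\{s_u\ne s_v\}}$ with $\alpha\ge0$. This is penalized error minimization over unions of grid intervals, a version of the problem studied by Kearns, Mansour, Ng and Ron (1997).

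In the rest of this section all degrees are at most 3. A *block* is either a single vertex or a connected set of vertices with at most two edges leaving it. Let $\partial B$ be the set of outside neighbours of a block $B$, so that $|\partial B|\le3$. A *boundary condition* $\sigma$ for $B$ is the restriction to $\partial B$ of a configuration with finite penalty. There are at most $q^3$ of them.

Let $s^{B,\sigma}$ be the least minimizer of the sum of those terms of (1) that involve vertices of $B$, with the states on $\partial B$ fixed at $\sigma$. It depends only on the observations in the cells of $B$.

**Lemma 1** *Let $C\subset B$ be blocks, let $\sigma$ be a boundary condition for $B$, and let $\tau$ be the restriction of $(\sigma,s^{B,\sigma})$ to $\partial C$. Then*

*(i) $\tau$ is a boundary condition for $C$, and $s^{B,\sigma}=s^{C,\tau}$ on $C$.*

*(ii) If observations with a common label are deleted one after another, then $\tau$ changes at most $3(q-1)$ times.*

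PROOF

(i): Take a configuration of finite penalty that extends $\sigma$, and overwrite it on $B$ by $s^{B,\sigma}$. Its penalty stays finite, so $\tau$ is a boundary condition. The restriction of $s^{B,\sigma}$ to $C$ is a minimizer for $(C,\tau)$. Replacing it by the least one, $s^{C,\tau}$, gives a minimizer for $(B,\sigma)$ that is at most $s^{B,\sigma}$, and hence equal to it.

(ii): Let $F$ be the criterion for $(B,\sigma)$, and let $F'=F+f$, where $f$ is a nonincreasing function of one state. If $s$ and $s'$ are the least minimizers of $F$ and $F'$, then

$$F(s\wedge s')-F(s)\le F(s')-F(s\vee s')\le F'(s')-F'(s\vee s')\le0,$$

so $s\le s'$. Deleting an observation with label 0 adds such an $f$, and deleting one with label 1 subtracts one. Thus each of the at most three coordinates of $\tau$ moves in one direction only. $\square$

**Lemma 2** *Give the vertices nonnegative masses. For every integer $k\ge1$, a block of mass $w$ can be partitioned into at most $25k$ blocks, each of which is a single vertex or has mass at most $w/k$.*

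PROOF

A block $B$ with more than one vertex contains a vertex $c$ whose removal leaves components of at most half the mass of $B$. If two edges leave $B$, from vertices $u_1,u_2\in B$, let $c'$ be the common vertex of the three paths joining $u_1,u_2,c$ in pairs. Otherwise let $c'=c$.

Split $B$ into $\{c\}$, $\{c'\}$ and the components of the remainder. This gives at most seven pieces. In the case of two leaving edges, no component of $B\setminus\{c'\}$ contains two of $u_1,u_2,c$. In both cases, therefore, each component has at most one leaving edge besides an edge to $c'$. So all pieces are blocks.

Apply this operation as long as some piece has more than one vertex and mass above $w/k$. The pieces that get split and have mass in $(2^{-i-1}w,2^{-i}w]$ are disjoint, so there are fewer than $2^{i+1}$ of them. Only indices with $2^i<k$ occur. Hence there are fewer than $4k$ splits and at most $1+24k$ final pieces. $\square$

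## 3 Error Estimation

**Theorem 1** *There is an absolute constant $c_0$ with the following property. Let $n\ge3$ and $2\le q\le n$, and put*

$$\Lambda_n=\exp\left(c_0\sqrt{\log n\,\log(q\log n)}\right).$$

*For every penalized partitioning rule with $q$ states there is a randomized estimate $\tilde L_n$, based on $D_n$ only, such that for every distribution of $(X,Y)$ and every $\epsilon>0$*

$$\mathbf P\{|\tilde L_n-L_n|>\epsilon\}\le2e^{-n\epsilon^2/\Lambda_n}.$$

If $q=n^{o(1)}$, and in particular in Examples 1 and 2, then $\Lambda_n=n^{o(1)}$. The exponent $1/2$ in the resulting rate is optimal. Indeed, for the majority vote in one cell with $\mathbf P\{Y=1\}$ near $1/4$, estimating $L_n$ amounts to estimating a Bernoulli parameter. The theorem is proved in Sections 3.1 and 3.2.

**Remark.**
The tree and the penalties may be built from an additional independent sample, since the theorem can be applied conditionally. The errors on that sample may also be included in (1), through the $a_v$. Replacing $\tilde L_n$ by its conditional median given $D_n$ removes the randomization and at most doubles the bound. Our constants are far too large for practical sample sizes, and we do not know whether $\Lambda_n$ can be replaced by a power of $\log n$ for fixed $q$.

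**Corollary 1** *In Example 1, let the tree have $m$ terminal vertices, and let $L_n(\alpha)$ be the error probability obtained with $\alpha_v=\alpha$ for all $v$. There are estimates $\tilde L_n(\alpha)$ such that for every distribution*

$$\mathbf E\sup_{\alpha\ge0}\left(\tilde L_n(\alpha)-L_n(\alpha)\right)^2\le\frac{\Lambda_n\log(4e(n+1)m)}{n}.$$

PROOF

The order of two labelled prunings can change only at a value $\alpha=i/j$ with $0\le i\le n$ and $1\le j\le m$. So there are $M\le2(n+1)m$ different rules for samples of size $n$. Apply Theorem 1 to each, and integrate the bound $\min\{1,2Me^{-nz/\Lambda_n}\}$ over $z>0$. $\square$

Thus, for trees of polynomial size, the rate holds for any data-driven choice of $\alpha$. Moreover, minimizing $\tilde L_n(\alpha)$ gives a tree whose error exceeds $\min_\alpha L_n(\alpha)$ by at most $n^{-1/2+o(1)}$ in expectation.

### 3.1 Hierarchical Deleted Estimate

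We may assume that $n$ exceeds any given absolute constant, since otherwise the theorem is trivial for large $c_0$.

First replace each vertex $v$ by a path of $\max\{n,\deg v\}$ copies. Attach the original edges at $v$ to different copies, and give $a_v$ to one copy. Force neighbouring copies to have equal states by the submodular penalty that is $0$ for equal states and $\infty$ otherwise. Send each observation in $A_v$ to a uniformly chosen copy of $v$.

Neither $g_n$ nor $L_n$ changes. All degrees are now at most 3, and an observation consists of a vertex and a label. The distribution $\mu$ of the vertex satisfies $\mu(\{v\})\le1/n$ for all $v$.

We use the parameters

$$J=\left\lceil\sqrt{\frac{\log n}{\log(q\log n)}}\right\rceil,\qquad k=\lceil n^{1/J}\rceil,\qquad b=25k,$$

$$h=\frac1{2\sqrt b},\qquad r=\lceil\log n\rceil,\qquad\kappa=\lceil\log^2n\rceil.$$

With $\Omega=\exp\sqrt{\log n\log(q\log n)}\le n^2$, they satisfy

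$$(q\log n)^J\le\Omega^3,\qquad b\le50\,\Omega,\qquad n\le b^J\le n\,\Omega^{O(1)}.\tag{3}$$

Let $\psi$ be the polynomial of Lemma A.2 for this $r$.

Call the first $n_0=\lfloor n/2\rfloor$ observations the *pilot sample* and the other $N=n-n_0$ the *working sample*. The rule is trained on both. Give each vertex a mass equal to its number of pilot observations, and apply Lemma 2 in $J$ successive rounds.

We obtain nested partitions $\mathcal B_J=\{\mathcal V\},\mathcal B_{J-1},\ldots,\mathcal B_0$ into blocks. Each block of $\mathcal B_{j+1}$ is the union of at most $b$ blocks of $\mathcal B_j$, called its *children*. Since $k^J>n_0$, each block of $\mathcal B_0$ is a single vertex or contains no pilot observation. A set that occurs at several levels is treated separately at each.

Fix a label $y$, and let $\omega_v$ be the number of working observations at $v$ with label $y$. Only these observations will be deleted. All others are regarded as part of the vertex penalties. Write $\omega_B=(\omega_v)_{v\in B}$ and $|\omega_B|=\sum_{v\in B}\omega_v$, let $\mathbf 1_v$ be the unit vector at $v$, and put

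$$e_v^{B,\sigma}(\omega_B)=I_{\{\gamma(s_v^{B,\sigma})\ne y\}}.$$

For every block $B$ we define two objects, using only $\omega_B$ and independent randomization:

- an *estimate* $\hat T_B^\sigma$ for each boundary condition $\sigma$;
- a *run*, which is a random sequence of single deletions $\omega_B=\omega^0\ge\omega^1\ge\cdots\ge\omega^l$, together with weights $w_1^\sigma,\ldots,w_l^\sigma$ for each $\sigma$.

The sequence of deletions does not depend on $\sigma$. Every use of a run is made with fresh randomization.

*Level 0.* For $B\in\mathcal B_0$ we take a truncated deleted error count:

$$\hat T_B^\sigma=I_{\{|\omega_B|\le\kappa\}}\sum_{v\in B}\omega_v\,e_v^{B,\sigma}(\omega_B-\mathbf 1_v).$$

If $\omega_B=0$, the run has no steps. Otherwise it deletes one uniformly chosen observation, at $v$ say, and has the single weight

$$w_1^\sigma=I_{\{|\omega_B|\le\kappa\}}\,|\omega_B|\,e_v^{B,\sigma}(\omega_B-\mathbf 1_v).$$

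*Level $j+1$.* Let $B\in\mathcal B_{j+1}$, and let $\sigma$ be a boundary condition for $B$. For a child $C$, denote by $\tau_C(\omega_B)$ the boundary condition given by Lemma 1.

Perform a run of $C$, leaving the observations in $B\setminus C$ in place. Regard its terms $\omega^t$ as vectors indexed by $B$, and put $\tau(t)=\tau_C(\omega^t)$. From its weights $w_t^\tau$ form

$$\delta_t=w_t^{\tau(t)}-w_t^{\tau(t-1)},\qquad G_C^\sigma=\sum_t\delta_t,\qquad\bar w_t^{\,\sigma}=w_t^{\tau(t)}+\sum_{t'>t}\delta_{t'}.\tag{4}$$

Doing this separately for each child, always starting from the original $\omega_B$, define

$$\hat T_B^\sigma=\sum_C\left(\hat T_C^{\tau_C(\omega_B)}+G_C^\sigma\right).\tag{5}$$

To define a run of $B$, give the children independent clocks $U_C$, uniform on $[0,1]$. Visit the children with $U_C\le h$ in increasing order of their clocks. On visiting $C$, perform a run of $C$, *without restoring* the observations deleted at earlier visits. Compute (4) from these current data, and give the steps the weights

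$$h^{-1}\psi(U_C/h)\,\bar w_t^{\,\sigma}.\tag{6}$$

The run of $B$ is the concatenation of these steps.

The block $\mathcal V$ has only the empty boundary condition. Denote its estimate by $\hat T^{(y)}$. Finally, $\tilde L_n$ is the point of $[0,1]$ nearest to

$$\frac{\hat T^{(0)}+\hat T^{(1)}}{N}.$$

### 3.2 Rate of Convergence

Until the last step of the proof, let the size of the working sample be Poisson with mean $N$, keeping the penalties unchanged. In Lemmas 3 and 4 we fix $y$ and condition on the pilot sample and on the working observations with label $1-y$. The $\omega_v$ are then independent Poisson variables. The mean $\lambda_v$ of $\omega_v$ is $N$ times the probability of the pair $(v,y)$. Write $\lambda(B)=\sum_{v\in B}\lambda_v$.

Let $B(v)$ be the block of $\mathcal B_0$ containing $v$, and define

$$T_B^\sigma=\sum_{v\in B}\lambda_v\,e_v^{B,\sigma}(\omega_B)\,I_{\{|\omega_{B(v)}|<\kappa\}},\qquad R_B^\sigma=T_B^\sigma-\hat T_B^\sigma.$$

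By Lemma 1 (i) and (5),

$$R_B^\sigma=\sum_C\left(R_C^{\tau_C(\omega_B)}-G_C^\sigma\right).\tag{7}$$

The families $(R_C^\tau)_\tau$ belonging to different children are independent. Put

$$W_j=\kappa\left(12q^3r^2\sqrt b\right)^j,\qquad\zeta=r^2\sum_{i\ge r}\frac1{\sqrt{i!}},\qquad\epsilon_j=12j\,(q^3b)^j\,\zeta\,W_j.$$

By (3), $12Jq^3(q^3b)^J=n^{O(1)}$, while $\zeta$ decreases faster than any power of $n$. Thus for large $n$

$$q^3\epsilon_j\le W_j,\qquad0\le j\le J.\tag{8}$$

The next lemma expresses the correlation of the estimation error with any function through the increments of that function along a run.

**Lemma 3** *Let $B\in\mathcal B_j$. Then*

*(i) A run of $B$ has at most $b^j$ steps, and $|w_t^\sigma|\le W_j$.*

*(ii) The last term $\omega^l$ of a run has a density $p_B$ with respect to the law of $\omega_B$, and $Var(p_B(\omega_B))\le4$.*

*(iii) For every $\sigma$ and every bounded function $f$,*

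$$\left|\mathbf E\{R_B^\sigma f(\omega_B)\}-\mathbf E\sum_tw_t^\sigma\left(f(\omega^t)-f(\omega^{t-1})\right)\right|\le\epsilon_j\|f\|_\infty.$$

PROOF

Let $j=0$. Part (i) is clear. By Lemma A.1,

$$p_B(\omega_B)=\frac{\lambda(B)}{|\omega_B|+1}+I_{\{\omega_B=0\}}.$$

Since $(i+1)^{-2}\le2/((i+1)(i+2))$, we get $\mathbf Ep_B^2\le2+(2\lambda(B)+1)e^{-\lambda(B)}\le4$. The same lemma gives $\mathbf E\{w_1^\sigma f(\omega^1)\}=\mathbf E\{T_B^\sigma f(\omega_B)\}$, where an empty run contributes zero. Also $\mathbf E\{w_1^\sigma\mid\omega_B\}=\hat T_B^\sigma$. So (iii) holds with $\epsilon_0=0$.

Assume the lemma at level $j$, and let $B\in\mathcal B_{j+1}$.

(i): By Lemma 1 (ii), at most $3(q-1)$ of the $\delta_t$ in (4) are nonzero. Therefore

$$|G_C^\sigma|\le6qW_j,\qquad|\bar w_t^{\,\sigma}|\le6qW_j.\tag{9}$$

The weights (6) are bounded by $12qr^2\sqrt b\,W_j\le W_{j+1}$, and there are at most $b\cdot b^j$ steps.

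(ii): The children are visited independently with probability $h$, and the deletions in a child depend only on its own observations. Hence

$$p_B=\prod_C(1+h(p_C-1)),\qquad\mathbf Ep_B^2\le(1+4h^2)^b\le e.$$

(iii): Consider the run of a child $C$ used in (4), and write $f_t=f(\omega^t)$. Apply (iii) for $C$ and $\tau$ to the function $fI_{\{\tau_C=\tau\}}$, conditionally on everything outside $C$, and sum over $\tau$. The weighted increments add up to

$$\begin{aligned}
\sum_t\left(w_t^{\tau(t)}f_t-w_t^{\tau(t-1)}f_{t-1}\right)&=\sum_tw_t^{\tau(t)}(f_t-f_{t-1})+\sum_t\delta_tf_{t-1}\\
&=G_C^\sigma f_0+\sum_t\bar w_t^{\,\sigma}(f_t-f_{t-1}).
\end{aligned}$$

Let $\mathbf E_C$ denote expectation given the observations and the randomization belonging to the other children. We have shown that

$$\left|\mathbf E_C\left\{\left(R_C^{\tau_C(\omega_B)}-G_C^\sigma\right)f(\omega_B)\right\}-\mathbf E_C\sum_t\bar w_t^{\,\sigma}(f_t-f_{t-1})\right|\le q^3\epsilon_j\|f\|_\infty.\tag{10}$$

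Define

$$F_C(\omega_B)=\mathbf E\Big\{\sum_t\bar w_t^{\,\sigma}(f_t-f_{t-1})\ \Big|\ \omega_B\Big\},$$

so that $|F_C|\le12qb^jW_j\|f\|_\infty$. From (7) and (10),

$$\Big|\mathbf E\{R_B^\sigma f(\omega_B)\}-\sum_C\mathbf EF_C\Big|\le bq^3\epsilon_j\|f\|_\infty.\tag{11}$$

Now consider a run of $B$, and condition on $U_C=hz$ with $0\le z\le1$. Each other child is visited before $C$ with probability $hz$, independently. The data at the start of the visit to $C$ therefore have density

$$\prod_{C'\ne C}\left(1+hz(p_{C'}-1)\right)=\sum_{i\ge0}z^ih^i\Pi_i$$

with respect to the law of $\omega_B$. Here $\Pi_i$ is the $i$th elementary symmetric polynomial in the variables $p_{C'}-1$. These variables are independent and centered, so

$$h^{2i}\,\mathbf E\Pi_i^2\le h^{2i}\binom bi4^i\le\frac1{i!}.$$

By (6), the visit to $C$ contributes

$$\sum_{i\ge0}h^i\,\mathbf E\{F_C\Pi_i\}\int_0^1\psi(z)z^i\,dz$$

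to the expected sum of the weighted increments. By Lemma A.2, the term $i=0$ is $\mathbf EF_C$ and the terms $1\le i<r$ vanish. The remaining terms have total absolute value at most $\zeta\|F_C\|_\infty$. Together with (11), this proves (iii), since

$$bq^3\epsilon_j+12qb^{j+1}\zeta W_j\le\epsilon_{j+1}.$$

$\square$

The terms of (7) are dependent, because the boundary conditions depend on all of $\omega_B$. They are nevertheless almost orthogonal, since a boundary condition changes only a few times along a run.

**Lemma 4** *For $B\in\mathcal B_j$ let $Z_B=\max_\sigma|R_B^\sigma|$, and put $S_j=b^3W_j^2$. Then*

*(i) $\|Z_B\|_2\le bW_j$.*

*(ii) $\log\mathbf Ee^{\theta Z_B}\le1+\theta^2S_j$ for $0\le\theta\le1/(8\kappa)$.*

PROOF

For $j=0$ we have $Z_B\le\max\{\kappa,\lambda(B)I_{\{|\omega_B|<\kappa\}}\}$, and

$$\mathbf P\{|\omega_B|<\kappa\}\le2^\kappa\,\mathbf E2^{-|\omega_B|}=2^\kappa e^{-\lambda(B)/2}.$$

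Thus $\mathbf Ee^{Z_B/4}\le2^{\kappa+1}$, and Jensen's inequality gives $\mathbf Ee^{Z_B/(8\kappa)}\le2$. This implies (ii), and also $\mathbf EZ_B^2\le128\kappa^2\le b^2W_0^2$.

Assume the lemma at level $j$, and let $B\in\mathcal B_{j+1}$.

(i): Fix $\sigma$, and abbreviate $Q_C=R_C^{\tau_C(\omega_B)}$. Let $C'\ne C$. Under $\mathbf E_C$ the numbers $R_{C'}^\tau$ are constants, so $Q_{C'}$ is a function $f$ of $\omega_C$ with $\|f\|_\infty\le Z_{C'}$. By Lemma 1 (ii), it changes at most $3(q-1)$ times along a run of $C$. Hence (8), (9) and (10) give

$$|\mathbf E_C\{Q_CQ_{C'}\}|\le\left(6q+36q(q-1)+1\right)W_jZ_{C'}\le36q^2W_jZ_{C'}.$$

It follows that

$$\mathbf E\Big(\sum_CQ_C\Big)^2\le b\,(bW_j)^2+b^2\cdot36q^2W_j\cdot bW_j\le37q^2b^3W_j^2.$$

By (7), (9) and $b\ge25$, we get $\|R_B^\sigma\|_2\le8qb^{3/2}W_j$. Summing the second moments over $\sigma$ yields

$$\|Z_B\|_2\le8q^{5/2}b^{3/2}W_j\le bW_{j+1}.$$

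(ii): Let $\theta_1=S_j^{-1/2}$, which is at most $1/(8\kappa)$. For $0\le\theta\le\theta_1$ and $z\ge0$, comparison of the power series shows that

$$e^{\theta z}\le1+\theta z+(\theta/\theta_1)^2e^{\theta_1z}.$$

As $\mathbf Ee^{\theta_1Z_C}\le e^2<8$, we obtain

$$\log\mathbf Ee^{\theta Z_C}\le\theta bW_j+8\theta^2S_j.$$

For $\theta_1\le\theta\le1/(8\kappa)$ this bound follows directly from the induction hypothesis. Now $Z_B\le\sum_CZ_C+6qbW_j$, and the $Z_C$ are independent. Using $2x\le1+x^2$,

$$\log\mathbf Ee^{\theta Z_B}\le2\theta qb^2W_j+8b\theta^2S_j\le1+\theta^2(q^2+8)b^4W_j^2\le1+\theta^2S_{j+1}.$$

$\square$

PROOF OF THEOREM 1

We have $NL_n=T^{(0)}+T^{(1)}$, where, for the label $y$,

$$T^{(y)}=\sum_v\lambda_vI_{\{\gamma(\hat s_v)\ne y\}}.$$

This differs from $T_{\mathcal V}$ only by the truncation, so

$$|T^{(y)}-\hat T^{(y)}|\le Z_{\mathcal V}+\sum_{B\in\mathcal B_0}\lambda(B)I_{\{|\omega_B|\ge\kappa\}}.\tag{12}$$

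Let $0<x\le n$. Since $S_J\ge4\kappa n$, we may take $\theta=x/(2S_J)$ in Lemma 4 (ii), which gives

$$\mathbf P\{Z_{\mathcal V}>x\}\le e^{1-x^2/(4S_J)}.\tag{13}$$

Call $B\in\mathcal B_0$ *light* if $n\mu(B)\le\kappa/4$, and *heavy* otherwise. Note that $\lambda(B)\le n\mu(B)$. Given the pilot sample, a light block satisfies

$$\mathbf P\{|\omega_B|\ge\kappa\}\le e^{-\kappa+(e-1)\kappa/4}\le e^{-\kappa/2}.$$

The number $M$ of light blocks with $|\omega_B|\ge\kappa$ therefore has $\mathbf Ee^M\le\exp(2b^Je^{-\kappa/2})\le2$ for large $n$. So the light blocks contribute more than $x$ to (12) with probability at most

$$2e^{-4x/\kappa}.\tag{14}$$

A heavy block is not a single vertex, so it contains no pilot observation. Put $x'=\max\{x,\kappa/4\}$ and $i=\lceil4x'/\kappa\rceil\le8x'/\kappa$. If the heavy blocks contribute more than $x$, then some union of at most $i$ of them has $\mu$-measure above $x'/n$ and contains no pilot observation.

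Call the two components left by deleting an edge its *sides*, and count $\emptyset$ and $\mathcal V$ as sides too. Every heavy block is an intersection of two sides. Sides that avoid a fixed vertex are nested or disjoint, so all sides together have at most $4n$ traces on $n$ points. Unions of $i$ intersections of two sides thus have at most $(4n)^{2i}$ traces. By Lemma A.3, with $n/3\le n_0\le n/2$, the heavy blocks contribute more than $x$ with probability at most

$$2(4n)^{16x'/\kappa}\,2^{-x'/6}\le2e^{-x/10}\tag{15}$$

for large $n$.

Since $x^2/(4S_J)\le x/(16\kappa)$, the bounds (12)–(15) give

$$\mathbf P\{|T^{(y)}-\hat T^{(y)}|>3x\}\le7e^{-x^2/(4S_J)}.$$

For $0<\epsilon\le1$ take $x=N\epsilon/6$, and add the bounds for the two labels.

To return to the original model, condition on the working sample having size $N$. This event has probability at least $1/(e\sqrt N)$. Therefore

$$\mathbf P\{|\tilde L_n-L_n|>\epsilon\}\le39\sqrt n\,\exp\left(-\frac{n^2\epsilon^2}{576\,S_J}\right).$$

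By (3),

$$S_J=b^3\kappa^2(12q^3r^2)^{2J}b^J\le n\,\Omega^{O(1)}.$$

The factor $39\sqrt n$ is removed by the inequality $\min\{1,Ae^{-z}\}\le2e^{-z/\log_2A}$, valid for $A\ge2$. For $\epsilon>1$ there is nothing to prove. $\square$

### 3.3 Other Pruning Rules

Consider the dyadic intervals of $[0,1)$ down to a given depth. A *local pruning rule* decides whether to split each interval by looking only at the observations in it. The maximal unsplit intervals form the partition, and the classifier takes the majority vote in each, with ties going to 0.

The optimal pruning of Example 1 is local, since it can be computed from the bottom up. The next theorem shows that locality alone does not give the rate of Theorem 1, even for shallow trees.

**Theorem 2** *There is a $\beta>0$ such that for every sufficiently large $n$ some local pruning rule of depth at most $\log_2n$ satisfies*

$$\inf_{L_n'}\ \sup\ \mathbf E|L_n'-L_n|\ge n^{-1/2+\beta}.$$

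*The infimum is over all randomized estimates based on $D_n$, and the supremum is over the distributions of $(X,Y)$.*

PROOF

We work first on intervals made of units of length one, with observations at the points of a Poisson process of intensity one. A *model* on such an interval consists of three objects:

- a random regression function $\eta$ whose average on every unit is $1/2$;
- a random variable $\xi$, jointly distributed with $\eta$, with $|\xi|\le1$ and $\mathbf E\xi=0$;
- a local pruning rule $g$.

Given $(\eta,\xi)$, the data $D$ are a Poisson sample with regression function $\eta$. The error integral of $g$ is half the length of the interval minus

$$\Gamma=\int(\eta-1/2)(2g-1).$$

If the whole interval is a leaf, then $\Gamma=0$. Put

$$u=\mathbf E\{\xi\mid D\},\qquad c=Cov(\Gamma,\xi\mid D).$$

Call the model *$A$-regular* if $c\ge0$, $\|u\|_2\ge1/A$ and $0<\|c\|_2\le A\,\mathbf Ec$. Its *index* is $\rho=\mathbf Ec/\|u\|_2$.

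*The initial model.* On one unit, let $\xi$ be a random sign. Let $\eta=1/2+\xi/4$ on the left half and $\eta=1/2-\xi/4$ on the right half. Split the unit exactly when the votes in these halves are 1 and 0, respectively. Then $c=(1-u^2)/4$ when the unit is split, and $c=0$ otherwise. This model is $A_0$-regular for some $A_0\ge1$ and has an index $\rho_0>0$.

*A Gaussian calculation.* Let $t$ be a symmetric random variable, let $Z$ given $t$ be $N(t,1)$, and put

$$U=\mathbf E\{\sin32t\mid Z\},\qquad V=Cov(t,\sin32t\mid Z).$$

If $t$ is standard normal, then $t$ given $Z$ is $N(Z/2,1/2)$. Hence $U=e^{-256}\sin16Z$ and $V=16e^{-256}\cos16Z$. Since $(\cos z)^+\ge(\cos z+\cos^2z)/2$, we have $\mathbf E(\cos16Z)^+\ge1/4$, and so $\mathbf EV^+\ge4\|U\|_2$.

Approximate the law of $t$ weakly by symmetric laws with finite support. The density of $Z$ and the functions $U$, $V$ converge pointwise. By the lemmas of Scheffé and Fatou, we can fix a finitely supported symmetric $t$ with

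$$\mathbf EV^+\ge3\|U\|_2>0.$$

Fix $A>\max\{A_0,\ 1/\|U\|_2,\ \|V^+\|_2/\mathbf EV^+\}$.

*Amplification.* We claim that there is a power of two $M\ge2$ such that every $A$-regular model of index $\rho$ yields an $A$-regular model of index at least $2\sqrt M\rho$ on an interval $M$ times as long.

Draw $t$, and put $\theta=t/(\sqrt M\|u\|_2)$. For large $M$ we have $|\theta|\le1/2$. Given $t$, place $M$ independent copies of the old model side by side, multiplying the law of each by the density $1+\theta\xi$. Let $D'$ be the combined data, and put

$$\xi'=\sin32t,\qquad c^*=Cov\Big(\sum_{i=1}^M\Gamma_i,\ \xi'\ \Big|\ D'\Big).$$

If $c^*\le0$, the new rule makes the whole interval a leaf. Otherwise it splits down to the $M$ copies and applies the old rule in each. This rule is local, with the intermediate intervals always marked for splitting. Its conditional covariance is $c'=(c^*)^+$.

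Let $u_i$, $c_i$ be the functions $u$, $c$ of the old model, evaluated on the data of the $i$th copy. Given $t$, those data have density $1+\theta u_i$ with respect to their old law. Moreover,

$$\mathbf E\{\Gamma_i\mid D',t\}=\bar\Gamma_i+\frac{\theta c_i}{1+\theta u_i},$$

where $\bar\Gamma_i$ is the old conditional mean, a function of $D'$ only. Therefore

$$\frac{c^*}{\sqrt M\rho}=Cov(\Psi,\xi'\mid D'),\qquad\Psi=\frac1{\sqrt M\rho}\sum_{i=1}^M\frac{\theta c_i}{1+\theta u_i}.$$

Given $t$, the variable $\Psi$ has mean $t$ and variance at most $2A^2t^2/M$. Thus

$$\left\|\frac{c^*}{\sqrt M\rho}-Cov(t,\xi'\mid D')\right\|_2\le A\|t\|_2\sqrt{2/M}.\tag{16}$$

Now let $M\to\infty$ along an arbitrary sequence of $A$-regular models. Given $t$, the variables $\bar u_i=u_i/\|u\|_2$ are independent, identically distributed and bounded by $A$. Their mean is $t/\sqrt M$ and their second moment is $1+o(1)$. So $Z_M=M^{-1/2}\sum_i\bar u_i$ converges in distribution to $N(t,1)$. The log-likelihood at any point $t'$ of the finite support is

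$$\sum_i\log\left(1+\frac{t'\bar u_i}{\sqrt M}\right)=t'Z_M-\frac{t'^2}2+o_P(1).$$

Hence the posterior of $t$ given $D'$ converges in distribution to its posterior given $Z$. Both $u'=\mathbf E\{\xi'\mid D'\}$ and $Cov(t,\xi'\mid D')$ are bounded continuous functions of this posterior. With (16), we obtain

$$\|u'\|_2\to\|U\|_2,\qquad\frac{\mathbf Ec'}{\sqrt M\rho}\to\mathbf EV^+,\qquad\frac{\|c'\|_2}{\sqrt M\rho}\to\|V^+\|_2.$$

The sequence was arbitrary, so these limits are uniform over $A$-regular models. The claim follows from the choice of $t$ and $A$.

*Conclusion.* Let $j$ be the largest integer with $M^j\le n/(8A^2)$. After $j$ amplifications we have an $A$-regular model on $M^j$ units with

$$\bar c:=\mathbf Ec\ge\rho_0(2\sqrt M)^j/A.$$

By the Paley–Zygmund inequality, $\mathbf P\{c\ge\bar c/2\}\ge1/(4A^2)$.

Rescale this model to $[0,1/2)$. With probability $M^j/n$, let $X$ be uniform there, with regression function $\eta$. Otherwise let $X$ be uniform on $[1/2,1)$ and $Y=0$. The rule always splits the root, keeps the right half as a leaf, and uses the constructed rule on the left half. Its depth is $2+j\log_2M\le\log_2n$, and

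$$nL_n=M^j/2-\Gamma.$$

The number of observations in the left half is now binomial, but it is still independent of $(\eta,\xi)$. So $c$ is the same function of these observations as before. By Lemma A.4, $\mathbf P\{c\ge\bar c/2\}\ge1/(8A^2)$. For any estimate $L_n'$,

$$c=n\,\mathbf E\{(L_n'-L_n)(\xi-u)\mid D_n\}\le2n\,\mathbf E\{|L_n'-L_n|\mid D_n\}.$$

Averaged over the random distribution, $\mathbf E|L_n'-L_n|$ is therefore at least $\bar c/(32A^2n)$. This is at least a positive constant times $n^{-1/2+1/\log_2M}$, and the theorem follows with $\beta=1/(2\log_2M)$. $\square$

## A Appendix

**Lemma A.1** *(Chen (1975)) If $\omega$ is a finite vector of independent Poisson variables with means $\lambda_v$, then for every bounded function $f$*

$$\mathbf E\{\omega_vf(\omega-\mathbf 1_v)\}=\lambda_v\,\mathbf Ef(\omega).$$

**Lemma A.2** *(Reproducing kernel of the Legendre polynomials) Let $P_i$ be the Legendre polynomials, normalized by $P_i(1)=1$, and let $\psi(z)=\sum_{i=0}^{r-1}(2i+1)P_i(1-2z)$. Then $|\psi|\le r^2$ on $[0,1]$, and*

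$$\int_0^1\psi(z)\,dz=1,\qquad\int_0^1\psi(z)z^i\,dz=0,\quad1\le i<r.$$

**Lemma A.3** *(Blumer, Ehrenfeucht, Haussler and Warmuth (1989)) Let $\mathcal A$ be a finite class of measurable sets with at most $S$ traces on any $2n$ points, and let $n\epsilon\ge8$. The probability that some $A\in\mathcal A$ with $\mu(A)>\epsilon$ contains none of $n$ independent points drawn from $\mu$ is at most $2S\,2^{-n\epsilon/2}$.*

**Lemma A.4** *(Barbour and Hall (1984)) The binomial distribution with parameters $n,p$ and the Poisson distribution with mean $np$ differ by at most $p$ on every set.*
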